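# How Many Moments Does Least-Squares Projection Pursuit Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen (1991) obtained a dimension-free rate for projection-pursuit regression under a moment condition whose order grows with the dimension $d$. We determine when such a dependence is real. Let the regression function be a sum of ridge functions of smoothness $p>1/2$, and let the covariate density be bounded above and below on a convex body. If the body is a polytope, the least-squares estimator attains the rate $n^{-p/(2p+1)}$ with two error moments in every dimension. If it is a ball, the critical number of moments is exactly
$$\max\Big\{2,\ \frac{8p^2+(2p+1)(d+1)}{d+(2p+1)^2}\Big\}.$$
Below this threshold we find the exact rate, which deteriorates with $d$. No convex body is worse than the ball. On the ball, no rule that selects among linear models by a penalized residual sum of squares does better, whatever the models and the penalty. For equispaced splines selected by final prediction error, $4p+2$ moments suffice in all dimensions, and no smaller number does.

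*Key words and phrases.* Projection pursuit, heavy tails, least squares, model selection, convex bodies.

## 1. Introduction

Projection-pursuit regression [Friedman and Stuetzle (1981)] replaces smoothing in $d$ dimensions by smoothing along a few directions chosen from the data. Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$. Put $m_0(x)=E(Y\mid X=x)$ and $\varepsilon=Y-m_0(X)$. The model is
$$m_0(x)=\sum_{k=1}^{K_0}\theta_k(\beta_k^Tx),\qquad \beta_k\in S^{d-1},\tag{1}$$
where the $\theta_k$ have smoothness $p>1/2$. Chen (1991) fitted (1) by least-squares splines, chose the directions by final prediction error (FPE), and obtained the optimal univariate rate of Stone (1982),
$$\delta_n=n^{-p/(2p+1)}.$$

The dimension does remain in Chen's assumptions. His Condition 3 requires more than $4(2d+5)(2p+1)$ moments of $\varepsilon$, which he interprets as a further form of the curse of dimensionality. His Remark 2 makes a separate observation: the projections of a design on the ball have very little mass near their endpoints. We ask whether the curse in the moments is real. We find that it is, and that the second observation explains it.

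The mechanism is as follows. A cap of the ball of depth $w$ contains about $nw^{(d+1)/2}$ observations and supports a smooth ridge function of height $w^p$. A search over directions can aim this cap at any of the roughly $nw$ observations near the sphere. If the errors have tail index $r$, the largest error among those observations is about $(nw)^{1/r}$. Fitting the bump lowers the residual sum of squares once this error exceeds a multiple of $nw^{p+(d+1)/2}$. We prove that this calculation gives the exact rate on the ball and an upper bound on every convex body. On a polytope, too few observations lie in thin slabs for the effect to matter.

Model (1) and its relatives have since been treated for light-tailed errors by, among others, Gaïffas and Lecué (2007) and Baraud and Birgé (2014). The work closest to ours concerns general bounded classes under heavy tails. For errors independent of $X$ with slightly more than $r$ moments, and entropy exponent $1/p$, Han and Wellner (2019) bound the least-squares error by $\delta_n+n^{-1/2+1/(2r)}$. They also show that entropy alone gives nothing better. Kuchibhotla and Patra (2022) allow heteroscedastic errors and lower the resulting requirement of $2p+1$ moments by using local envelopes. Ding, Li and Xue (2025) give further upper bounds, and Fan, Gu and Zhou (2024) show that least-squares neural networks suffer under heavy tails. For (1), the conditions of Han and Wellner and of Kuchibhotla and Patra are sufficient but not necessary; see Remark 3.

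The estimators are defined in Section 2 and the results are stated in Section 3. Section 4 bounds the pointwise size of a ridge sum with small norm. The theorems are proved in Section 5, apart from two lemmas whose proofs are postponed to Section 6.

## 2. Estimation schemes

Fix $d\ge2$, $K\ge1$, $c_1,c_2>0$ and $p=q+l>1/2$, where $q\ge0$ is an integer and $0<l\le1$. Let $\Theta_p$ consist of the $q$ times differentiable functions on $\mathbb R$ with
$$|\theta|\le c_1,\qquad |\theta^{(q)}(t)-\theta^{(q)}(t')|\le c_2|t-t'|^l .$$
Let $\mathcal R_L$ be the set of sums $\sum_{k\le L}\theta_k(\beta_k^Tx)$ with $\theta_k\in\Theta_p$ and arbitrary unit vectors $\beta_k$. Our model is any class $\Theta$ with
$$\mathcal R_1\subset\Theta\subset\mathcal R_K.$$

This includes the single-index model and the unrestricted $K$-term model. It also includes Chen's model, with the intercept absorbed in $\theta_1$. There the directions belong to $\mathscr A_M$, the family of sets of at most $d$ unit vectors each of which makes an angle of at least $M$ with the span of the others. Single directions always belong to $\mathscr A_M$.

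Write $\mathbb B$ for the closed unit ball, $|\cdot|$ for the Euclidean norm, $\|u\|^2=Eu(X)^2$ and $\|u\|_n^2=n^{-1}\sum_iu(X_i)^2$. Bold letters denote vectors of values at the $n$ observations. We consider three procedures. In each, minimization to within an additive error of 1 is enough.

1. The *least-squares estimator* $\hat m$ minimizes $|\mathbf y-\mathbf m|^2$ over $m\in\Theta$.

2. A *selection rule* is given by any family of linear subspaces of $\mathbb R^n$, with orthogonal projections $P_t$, weights $\kappa_t\in[1,\bar\kappa]$ and real penalties $\pi_t$. Here $\bar\kappa$ is fixed. These objects may depend on the design and the error law, but not on the responses. The rule returns $\check{\mathbf m}=P_t\mathbf y$, where $t$ minimizes
$$\kappa_t|\mathbf y-P_t\mathbf y|^2+\pi_t .$$

3. The *spline estimator* $\tilde m$ is the following selection rule. For $A\in\mathscr A_M$, let $P_A$ project onto the sums of ridge functions with directions in $A$ whose profiles are splines of degree $q$ on $N\asymp n^{1/(2p+1)}$ equal subintervals of $[-1,1]$. Take $\pi_A=0$ and the FPE weight $\kappa_A=(n+\operatorname{tr}P_A)/(n-\operatorname{tr}P_A)$.

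**Remark 1.** Selection rules allow any bases and any placement of knots. They include $C_p$ with a specified variance and, for models of dimension at most $n/4$, FPE, GCV and Rice's criterion.

**Remark 2.** Chen fits each model on a window depending on $A$, whereas $\tilde m$ uses all observations. When $X\in\mathbb B$ and $M=\pi/2$, which his conditions permit, every window contains $\mathbb B$ and the two estimators coincide. We do not study the use of additional observations outside $\mathbb B$.

## 3. Main results

The first two conditions specify the design and the regression function.

**Condition 1.** $X$ takes values in a convex body $D\subset\mathbb B$, on which it has a density bounded away from zero and infinity.

**Condition 2.** $m_0\in\Theta$.

The third is implied by a bounded conditional moment of order $r\ge2$.

**Condition 3.** For some $\sigma$, $E(\varepsilon^2\mid X)\le\sigma^2$ and $P(|\varepsilon|>t\mid X)\le(\sigma/t)^r$ for all $t>0$.

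For the lower bounds, call the errors *of type $r$*, where $r>2$, if they are independent of $X$ and have a fixed symmetric law with $P(|\varepsilon|>t)\asymp t^{-r}$ as $t\to\infty$. Student's law with $r$ degrees of freedom is an example. Such errors satisfy Condition 3. Define
$$\gamma=\frac{(r-1)(4p+d+1)}{2r(2p+d+1)-4},\qquad r_*=\frac{8p^2+(2p+1)(d+1)}{d+(2p+1)^2}.$$
Direct calculation gives
$$\gamma\ge\frac p{2p+1}\iff r\ge r_*,\qquad r_*-2=\frac{(2p-1)(d+1)-8p}{d+(2p+1)^2}<\frac dp.\tag{2}$$

**Theorem 1.** *Assume Conditions 1–3.*

*(i) For every convex body $D$, $\|\hat m-m_0\|=O_P(\delta_n+n^{-\gamma})$.*

*(ii) If $D$ is a polytope, then $\|\hat m-m_0\|=O_P(\delta_n)$, already for $r=2$.*

*(iii) Let $D=\mathbb B$, and let the errors be of type $r$ with $2<r<r_*$. If $m_0+\mathcal R_1\subset\Theta$, then $n^{-\gamma}=O_P(\|\hat m-m_0\|)$.*

*The upper bounds are uniform in $m_0$, and all three statements also hold for $\|\cdot\|_n$.*

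Part (iii) always applies to $m_0=0$. When $\Theta=\mathcal R_K$, it applies to every sum of fewer than $K$ terms.

Thus $\max(2,r_*)$ moments suffice on every convex body, and on the ball no moment of order in $[2,r_*)$ suffices. For example, $p=2$ gives $r_*=5-88/(d+25)$. Two moments are then enough up to $d=4$, three are needed at $d=19$, and four at $d=63$. In general, as $d\to\infty$, $r_*$ increases to $2p+1$ and $\gamma$ decreases to $1/2-1/(2r)$. Already the smooth single-index model therefore approaches the worst case of Han and Wellner (2019).

The next theorem shows that changing the sieve or the penalty cannot remove the loss.

**Theorem 2.** *Assume Condition 1 with $D=\mathbb B$, and let the errors be of type $r$ with $2<r<r_*$. There is $c>0$ such that, for all large $n$ and every selection rule,*
$$\sup_{m_0\in\mathcal R_1}P\big(\|\check m-m_0\|_n\ge cn^{-\gamma}\big)\ge\tfrac14 .$$

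Equispaced splines need still more moments in high dimensions, although far fewer than Chen assumed.

**Theorem 3.** *(i) Let $X$ have any distribution on $\mathbb B$. Let $m_0$ have the form (1), with $\theta_k\in\Theta_p$ and directions in $\mathscr A_M$, where $M\ge0$. Under Condition 3 with $r>2$,*
$$\|\tilde m-m_0\|_n=O_P(\delta_n+n^{1/r-1/2}).$$
*In particular, $r=4p+2$ gives the rate $\delta_n$ in every dimension.*

*(ii) Assume Condition 1 with $D=\mathbb B$ and $d\ge4p+1$. Let $m_0=0$, and let the errors be of type $r$ with $2<r<4p+2-8p/(d-1)$. Then $\|\tilde m-m_0\|_n/\delta_n\to\infty$ in probability.*

For $p=2$ and $d=20$, Chen's condition asks for more than 900 moments, while the critical number for $\tilde m$ lies between 9.15 and 10. We do not determine its exact value in a fixed dimension.

**Remark 3.** Suppose that $\|m-m_0\|\le\delta$ implies $\sup_D|m-m_0|\le C\delta^s$ for $m\in\Theta$. Theorem 4.1 of Kuchibhotla and Patra (2022) then gives the rate $\delta_n$ with $(2p+1-s)/(ps+1-s)$ moments. At $m_0=0$, a bump on a cap of the ball, or at a vertex of a polytope, forces $s\le4p/(4p+d+1)$. Their requirement is therefore at least
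$$\frac{8p^2+(2p+1)(d+1)}{4p^2+d+1}.$$
This exceeds both 2 and $r_*$. It tends to $2p+1$ even for polytopes, where Theorem 1 needs only two moments.

**Remark 4.** Both the search over directions and the least-squares criterion are needed for the loss. Remark 5 shows that two moments suffice when either is removed.

Below, $c$ and $C$ denote positive constants that may depend on the fixed quantities above, but not on $n$. We put $a=(d+1)/2$.

## 4. Pointwise size of a ridge sum

For $x\in D$ let
$$\mu_\beta(x,h)=P\big(|\beta^T(X-x)|\le h\big).$$
For $\delta>0$ in a bounded range, let $h_\beta(x,\delta)$ be the unique root of $h^{2p}\mu_\beta(x,h)=\delta^2$, and set
$$F_\delta(x)=\sup_\beta h_\beta(x,\delta)^p .$$
Since $\mu_\beta$ is nondecreasing in $h$, $F_\delta$ is nondecreasing in $\delta$ and $F_\delta/\delta$ is nonincreasing.

The first lemma shows that $CF_\delta$ is a local envelope, as used by Giné and Koltchinskii (2006) and Kuchibhotla and Patra (2022). Its proof randomizes the classical fact that products of difference operators annihilate ridge sums; see Pinkus (2015). No separation of the directions is required.

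**Lemma 1.** *Assume Condition 1.*

*(i) If $u\in\mathcal R_L$ has directions $\beta_1,\dots,\beta_L$ and $\|u\|\le\delta$, then $|u(x)|\le C\max_kh_{\beta_k}(x,\delta)^p$ on $D$.*

*(ii) For every $\beta$, $E\,h_\beta(X,\delta)^{2p}\le C\delta^{2-2/(2p+1)}$.*

*Proof.* (i) Fix $x$, put $h=\max_kh_{\beta_k}(x,\delta)$, and let $S_k=\{y\in D:|\beta_k^T(y-x)|\le h\}$. Then $\operatorname{vol}S_k\ge c\delta^2h^{-2p}$. Take independent vectors $v_k$, uniformly distributed on $(S_k-x)/\{L(q+1)\}$.

Write $\Delta_vu(x)=u(x+v)-u(x)$. Applied to the $k$th ridge function, $\Delta_{v_k}^{q+1}$ gives a function bounded by $c_2h^p$ on $\mathbb R^d$. The differences commute, so $|\prod_k\Delta_{v_k}^{q+1}u(x)|\le Ch^p$. Expanding the product gives
$$|u(x)|\le Ch^p+C\sum_{j\in\{0,\dots,q+1\}^L,\ j\ne0}\Big|u\Big(x+\sum_kj_kv_k\Big)\Big|.$$
Each point on the right lies in $D$, by convexity. If $j_k\neq0$, its Lebesgue density is at most $C/\operatorname{vol}S_k$. By the Cauchy–Schwarz inequality, the corresponding term has expectation at most $C\delta(\operatorname{vol}S_k)^{-1/2}\le Ch^p$.

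(ii) Since $\mu_\beta(x,h)\le Ch$, we have $h_\beta(x,\delta)\ge h_1:=c\delta^{2/(2p+1)}$. Hence $h_\beta(x,\delta)^{2p}\le\delta^2/\mu_\beta(x,h_1)$. Divide $[-1,1]$ into at most $C/h_1$ intervals of length at most $h_1$. The event that $\beta^TX$ lies in a given interval contributes at most 1 to $E\{1/\mu_\beta(X,h_1)\}$. ∎

The cost of the supremum over $\beta$ depends on how many points lie in some slab of small probability. For $0<h\le1$ let
$$\Omega(h,\lambda)=\Big\{x\in D:\inf_\beta\mu_\beta(x,h)\le\lambda h\Big\}.$$
The next lemma is proved in Section 6. It is a slab analogue of the bounds for caps due to Bárány and Larman (1988) and Arya, Arya, da Fonseca and Mount (2022).

**Lemma 2.** *Under Condition 1,*
$$\operatorname{vol}\Omega(h,\lambda)\le\begin{cases}C\min\{\lambda^{2/(d-1)},\ \lambda^2h^{2-d}\},&d\ge3,\\ C\lambda^2\log(2/h),&d=2.\end{cases}$$
*If $D$ is a polytope, then $\operatorname{vol}\Omega(h,\lambda)\le C_\eta\lambda^\eta$ for every $0<\eta<1$.*

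**Lemma 3.** *Assume Condition 1. Put $h_0=\delta^{2/(2p+1)}$ and $w=\delta^{2/(2p+a)}$. If $2\le r<4+d/p$, then for all small $\delta$,*
$$EF_\delta(X)^r\le C\{w^{pr+1}+h_0^{pr}\log(1/\delta)\}.$$
*If $D$ is a polytope, then $EF_\delta(X)^2\le Ch_0^{2p}$.*

*Proof.* A slab of half-width 1 about $x$ contains $x+(D-x)/2$. Thus $\mu_\beta(x,1)\ge c$, and $F_\delta\le1$ for small $\delta$. If $F_\delta(x)>h^p$, then $x\in\Omega(h,\lambda_h)$ with $\lambda_h=(h_0/h)^{2p+1}$. Therefore
$$EF_\delta(X)^r\le h_0^{pr}+C\sum_hh^{pr}\operatorname{vol}\Omega(h,\lambda_h),$$
where the sum is over $h=2^jh_0\le1$, $j\ge0$.

For $d\ge3$, use the first bound of Lemma 2 when $h\le w$ and the second when $h>w$. Both bounds equal $Cw$ at $h=w$. The first part of the sum is a geometric progression, possibly constant, with end terms of orders $h_0^{pr}$ and $w^{pr+1}$. The terms of the second part are proportional to $h^{pr-4p-d}$, so they sum to at most $Cw^{pr+1}$.

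For $d=2$, the same negative exponent bounds the whole sum by $Ch_0^{pr}\log(1/\delta)$. For a polytope, take $r=2$ and $2p/(2p+1)<\eta<1$; the terms then decrease geometrically from $Ch_0^{2p}$. ∎

## 5. Proofs of Theorems 1–3

We use a truncation inequality of Fuk–Nagaev type; compare Einmahl and Li (2008). Its proof is in Section 6.

**Lemma 4.** *Fix $b,\eta>0$ and $s\ge2$. Let $\xi_1,\dots,\xi_n$ be independent centered processes on a countable set $T$, and write $|\xi|_T=\sup_{t\in T}|\xi(t)|$. Suppose that, for some $\Gamma>0$,*
$$E\Big|\sum_i\xi_i\Big|_T\le\Gamma,\qquad\sup_t\sum_iE\xi_i(t)^2\le\Gamma^2n^{-\eta},\qquad\sum_iE|\xi_i|_T^s\le\Gamma^sn^{-\eta}.$$
*Then for $n\ge n_0$, with probability at least $1-2n^{-b}$,*
$$\Big|\sum_i\xi_i\Big|_T\le C\Big(\Gamma+\max_i|\xi_i|_T\Big).$$
*Here $C$ and $n_0$ depend only on $b,\eta,s$.*

Our index sets are separable, so countability is no restriction. Put
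$$W(\delta)=\max_i|\varepsilon_i|F_\delta(X_i).$$

**Proposition 1.** *Assume Conditions 1 and 3 with $r=2$, and fix $L$. With probability tending to one, for all $u\in\mathcal R_L$ and all $\delta\ge\max(\delta_n,\|u\|)$,*
$$\Big|\sum_i\varepsilon_iu(X_i)\Big|\le C\{n\delta_n\delta+W(\delta)\},\tag{3}$$
$$\|u\|\le2\|u\|_n+C\delta_n,\qquad\|u\|_n\le2\|u\|+C\delta_n.\tag{4}$$

*Proof.* Note that $n\delta_n^2=\delta_n^{-1/p}$. Since $W(\delta)\le W(2\delta)\le2W(\delta)$, it suffices to prove (3) for $\delta=2^j\delta_n\le2Lc_1$.

The members of $\Theta_p$ are uniformly Hölder with exponent $\min(p,1)>1/2$. Moving the directions to an $n^{-2}$-net of the sphere therefore changes $u$ by at most $C/n$ on $D$. This changes the left side of (3) by $O_P(1)$, uniformly in $u$. There remain polynomially many choices of directions and of $\delta$. Fix one, and let $T$ consist of the $u\in\mathcal R_L$ with these directions and $\|u\|\le2\delta$. We apply Lemma 4 to $\xi_i(u)=\varepsilon_iu(X_i)$.

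Let $V_j$ be the space of sums of ridge functions in these directions whose profiles are piecewise polynomials of degree $q$ on $2^j$ equal subintervals of $[-1,1]$. The spaces are nested, and $\dim V_j\le C2^j$. Expansion in an orthonormal basis gives
$$E\sup_{v\in V_j,\ \|v\|\le1}\Big|\sum_i\varepsilon_iv(X_i)\Big|\le\sigma\sqrt{n\dim V_j}.$$
By Taylor's theorem, each $u\in T$ is uniformly within $C2^{-jp}$ of some $u_j\in V_j$. Choose $j_0$ with $2^{j_0}\asymp\delta_n^{-1/p}$, and write $u=u_{j_0}+\sum_{j>j_0}(u_j-u_{j-1})$. Since $p>1/2$,
$$E\Big|\sum_i\xi_i\Big|_T\le C\sqrt n\Big(2^{j_0/2}\delta+\sum_{j>j_0}2^{j(1/2-p)}\Big)\le Cn\delta_n\delta=:\Gamma .$$
Moreover, using Lemma 1 for the second inequality,
$$\sup_u\sum_iE\xi_i(u)^2\le C\Gamma^2\delta_n^{1/p},\qquad\sum_iE|\xi_i|_T^2\le C\Gamma^2\delta_n^{1/p-2/(2p+1)}.$$
Both powers of $\delta_n$ are positive. Lemma 1 also gives $\max_i|\xi_i|_T\le CW(\delta)$. Lemma 4 with $s=2$ and large $b$, followed by a union bound, proves (3).

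On $[-1,1]$, the class $\Theta_p$ has uniform $\delta$-nets of size $\exp(C\delta^{-1/p})$ [Kolmogorov and Tikhomirov (1959)]. Hence $\mathcal R_L$ has a uniform $\delta_n$-net on $D$ of size $\exp(Cn\delta_n^2)$. For each member $g$, Bernstein's inequality gives
$$P\big(|\|g\|_n^2-\|g\|^2|>\|g\|^2/2+t\big)\le2e^{-cnt}.$$
Taking $t$ to be a large multiple of $\delta_n^2$ proves (4). ∎

**Proof of Theorem 1.** Condition 3 for $r$ implies it for every exponent in $[2,r]$. By (2), we may therefore assume $r\le\max(2,r_*)<4+d/p$.

Condition 3 gives $P\{W(\delta)>t\}\le n(\sigma/t)^rEF_\delta(X)^r$. Put $\zeta=(2p+2/r)/(2p+a)\in(0,1)$. In the notation of Lemma 3, for small $\delta\ge\delta_n$,
$$(nw)^{1/r}w^p=n^{1-2\gamma}(n^\gamma\delta)^\zeta,\qquad n^{1/r}h_0^p\log(1/\delta)\le Cn\delta_n\delta .$$
The identity follows from $\gamma(2-\zeta)=1-1/r$. The inequality follows from $r\ge2$, $h_0^p\le\delta\delta_n^{-1/(2p+1)}$ and $\sqrt n\,\delta_n=\delta_n^{-1/(2p)}$. Consequently,
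$$P\Big(W(\delta)>t\big\{n^{1-2\gamma}(n^\gamma\delta)^\zeta+n\delta_n\delta\big\}\Big)\le Ct^{-r}.\tag{5}$$
For a polytope, Lemma 3 gives (5) with $r=2$ and without the first term in braces.

Let $\bar\delta=\delta_n+n^{-\gamma}$ in case (i), and $\bar\delta=\delta_n$ in case (ii). In both cases $W(\bar\delta)=O_P(n\bar\delta^2)$. The reduction in the residual sum of squares on passing from $m_0$ to $m_0+u$ is
$$G(u)=2\sum_i\varepsilon_iu(X_i)-n\|u\|_n^2 .$$
The function $\hat u=\hat m-m_0$ belongs to $\mathcal R_{2K}$ and satisfies $G(\hat u)\ge-1$. If $\delta=\|\hat u\|\ge\bar\delta$, then (3), (4) and the monotonicity of $W(\delta)/\delta$ yield
$$n\delta^2\le C\delta\{n\delta_n+W(\bar\delta)/\bar\delta\}.$$
This proves (i) and (ii).

For (iii), note that $n^{-\gamma}/\delta_n\to\infty$. Fix a small $\eta>0$, and now put
$$w=\eta\,n^{-2\gamma/(2p+a)},\qquad R^2=nw^{2p+a}=\eta^{2p+a}n^{1-2\gamma}.$$
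In the rest of this proof and in the next, constants do not depend on $\eta$. The definition of $\gamma$ gives
$$nw\,(nw^{p+a})^{-r}=\eta^{1-r(p+a)},\tag{6}$$
which tends to infinity as $\eta\to0$.

Choose a smooth $\phi$ with $1_{[-1,1]}\le\phi\le1_{[-2,2]}$, and put
$$f_\beta(x)=H\phi\big((1-\beta^Tx)/w\big),\qquad H=c_0w^p.$$
For a small constant $c_0$, each $f_\beta$ belongs to $\mathcal R_1$. It equals $H$ on the cap $\{x\in\mathbb B:\beta^Tx\ge1-w\}$. This cap and the support of $f_\beta$ both have probability of order $w^a$. By (4), with probability tending to one,
$$|\mathbf f_\beta|\le CR\quad\text{for all }\beta.\tag{7}$$

Let $\Lambda$ be a large constant. The shell $|x|\ge1-w$ has probability of order $w$. By (6), with probability at least $1-\exp(-c\Lambda^{-r}\eta^{1-r(p+a)})$, some observation satisfies
$$|X_i|\ge1-w,\qquad|\varepsilon_i|>\Lambda nw^{p+a}.$$
Take the first such $i$, and put $f=\operatorname{sign}(\varepsilon_i)f_\beta$ with $\beta=X_i/|X_i|$. Given the design, $i$ and $\varepsilon_i$, the other errors are independent and symmetric, with variances at most $\sigma^2$. Thus
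$$G(f)\ge(2c_0\Lambda-C)R^2-O_P(R).$$
Fix $\Lambda$ so that $2c_0\Lambda-C\ge2$. Since $m_0+f\in\Theta$ and $R\to\infty$, we obtain $G(\hat u)\ge R^2$ with a probability whose lower limit tends to one as $\eta\to0$.

On the other hand, if $\|\hat u\|\le\tau n^{-\gamma}$ for a fixed $\tau>0$, then (3) and (5) give
$$G(\hat u)\le n^{1-2\gamma}\{\tau^\zeta+o(1)\}\,O_P(1),$$
where the tail bound for the $O_P(1)$ factor does not depend on $\tau$. Choosing first $\eta$ and then $\tau$ small proves (iii). The statements for $\|\cdot\|_n$ follow from (4). ∎

**Proof of Theorem 2.** We show that a rule which recovers a real bump must react when a large error is placed under that bump.

Keep $w,R,H$ as above. Choose $J\asymp w^{-(d-1)/2}$ directions whose caps of depth $w$ are disjoint, and call their bumps $f_1,\dots,f_J$. Since $nw^a$ grows as a power of $n$, Chernoff's bound shows that, with probability tending to one, every cap contains at least $\nu=\lceil cnw^a\rceil$ design points. Condition on a design with this property and with (7). Choose $\nu$ indices from each cap, and let $\mathcal I$ be their union. Then $|\mathcal I|\asymp nw$ and $\nu H^2\asymp R^2$.

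Let $i_0$ maximize $|\varepsilon_i|$ over $\mathcal I$, with ties broken at random, and put $Z=|\varepsilon_{i_0}|$. Choose $i_1$ uniformly from $\mathcal I$, independently of the errors, and let $j$ be its cap. Form $\boldsymbol\varepsilon^+$ from $\boldsymbol\varepsilon$ by exchanging coordinates $i_0$ and $i_1$. Form $\boldsymbol\varepsilon^-$ from $\boldsymbol\varepsilon^+$ by changing the sign of coordinate $i_1$. By exchangeability and symmetry, both vectors have the law of $\boldsymbol\varepsilon$. Thus $\boldsymbol\varepsilon^+$ and $\boldsymbol\varepsilon^-$ are samples from $m_0=0$. Given $j$, the vector $\mathbf y=\mathbf f_j+\boldsymbol\varepsilon$ is a sample from $m_0=f_j$.

Say that the rule *succeeds* on a sample if $|\check{\mathbf m}-\mathbf m_0|\le H\sqrt\nu/10$. Let $t$ be the model selected for $\mathbf y$. Success on $\mathbf y$ implies $|P_t\mathbf y|\le CR$. It also implies that at most $0.04\nu$ of the chosen indices in cap $j$ have $(P_t\mathbf y)_i<H/2$. Given $(j,\boldsymbol\varepsilon)$, the index $i_1$ is uniform on those $\nu$ indices. Hence, outside an event of probability at most $0.04$, success on $\mathbf y$ gives
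$$H/2\le\langle P_t\mathbf y,\mathbf e_{i_1}\rangle\le CR\,|P_t\mathbf e_{i_1}|,\tag{8}$$
where $\mathbf e_i$ is the $i$th coordinate vector.

Put $\Delta=|\mathbf y|^2-|\boldsymbol\varepsilon^\pm|^2=|\mathbf f_j|^2+2\langle\mathbf f_j,\boldsymbol\varepsilon\rangle$. With probability tending to one, $|\Delta|\le CR^2$. For either sign, let $t'$ be the model selected for $\boldsymbol\varepsilon^\pm$. Compare $t$ with $t'$ on $\mathbf y$, compare $t'$ with $t$ on $\boldsymbol\varepsilon^\pm$, and add the two inequalities. The penalties cancel, leaving
$$\kappa_t\big\{\Delta-|P_t\mathbf y|^2+|P_t\boldsymbol\varepsilon^\pm|^2\big\}\le\kappa_{t'}\big\{\Delta-|P_{t'}\mathbf y|^2+|P_{t'}\boldsymbol\varepsilon^\pm|^2\big\}+2 .$$
If the rule succeeds on all three samples, it follows that $|P_t\boldsymbol\varepsilon^\pm|\le CR$ for both signs. Subtracting the two vectors gives $Z|P_t\mathbf e_{i_1}|\le CR$. Together with (8), this gives
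$$Z\le CR^2/H\le Cnw^{p+a}.$$

By (6), the last event has probability at most $\exp(-c\eta^{1-r(p+a)})$. Fix $\eta$ so that this is below $0.01$. After averaging over the design, the three failure probabilities sum to at least $0.95-o(1)$. Therefore the rule fails with probability at least $1/4$ at one of $0,f_1,\dots,f_J$. Since $H\sqrt{\nu/n}\asymp n^{-\gamma}$, the theorem follows. ∎

**Proof of Theorem 3.** (i) Condition on the design. Each $\theta\in\Theta_p$ is uniformly within $CN^{-p}$ of a spline of the prescribed kind [de Boor (1968)]. So there is a spline sum $s_0$ in the true directions with $|\mathbf m_0-\mathbf s_0|^2\le CN$. Since $\kappa_A=1+O(N/n)$ and $|\mathbf y-\mathbf s_0|^2=O_P(n)$,
$$|\mathbf y-\tilde{\mathbf m}|^2\le|\mathbf y-\mathbf s_0|^2+O_P(N).$$
Expanding the left side about $\mathbf s_0$ gives
$$|\tilde{\mathbf m}-\mathbf s_0|\le2\sup_A|P_A\boldsymbol\varepsilon|+O_P(\sqrt N),$$
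where $A$ now ranges over all lists of $2d$ directions.

For $q\ge1$ there are in general infinitely many distinct $P_A$, so we replace the count used in Chen's proof by a net. We use the fact that $m$ polynomials of degree at most $g$ in $k$ variables realize at most $(Cmg)^k$ sign vectors in $\{-,0,+\}^m$ [Warren (1968); Pollack and Roy (1993)].

Let $Q_A$ be the design matrix in the truncated power basis. The signs of $\beta_k^TX_i-t$, over all $i$, $k$ and knots $t$, divide the lists into $n^{O(1)}$ classes. On each class $Q_A$ is polynomial in $A$. There the entries of
$$P_{A,\lambda}=Q_AQ_A^T(Q_AQ_A^T+\lambda I)^{-1},\qquad\lambda>0,$$
lie in $[-1,1]$ and are ratios of polynomials of degree $O(n)$ in $(A,\lambda)$, with a positive denominator. Comparing these entries with the multiples of $n^{-2}$ gives $n^{O(1)}$ subclasses, each of diameter at most $1/n$ in operator norm. Since $P_{A,\lambda}\to P_A$ as $\lambda\to0$, the family $\{P_A\}$ has a $3/n$-net of size $n^{O(1)}$.

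For each member of the net, apply Lemma 4 to $\xi_i(v)=\varepsilon_iv_i$, with $v$ in the unit ball of its range. Take $\Gamma=C\sqrt N$ and $2<s<r$. The hypotheses hold because
$$E|P_A\boldsymbol\varepsilon|^2\le CN,\qquad\sup_v\sum_iE\xi_i(v)^2\le\sigma^2,\qquad\sum_iE|\varepsilon_i|^s(P_A)_{ii}^{s/2}\le CN .$$
A union bound gives $\sup_A|P_A\boldsymbol\varepsilon|\le C(\sqrt N+\max_i|\varepsilon_i|)$ with probability tending to one. Since $\max_i|\varepsilon_i|=O_P(n^{1/r})$, part (i) follows.

(ii) Put $w=(N/n)^{2/(d-1)}$, so that $w\ge c/N$. By the assumption on $r$, there is $\eta>0$ with $nwN^{-r(1/2+\eta)}\to\infty$. With probability tending to one, some observation therefore has $|X_i|\ge1-w$ and $|\varepsilon_i|>N^{1/2+\eta}$. Take the first, and put $\beta=X_i/|X_i|$.

Some B-spline $g$, with $0\le g\le1$ and support of length $O(1/N)$, satisfies $g(|X_i|)\ge1/(q+1)$. The slab on which $g(\beta^Tx)\ne0$ has probability at most $CN^{-1}w^{(d-1)/2}=C/n$. Given $i$, $X_i$ and $\varepsilon_i$, each other observation has its original law, conditioned at worst on an event of probability at least $1/2$. Hence
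$$\sum_jg(\beta^TX_j)^2=O_P(1),\qquad\sum_{j\ne i}|\varepsilon_j|\,g(\beta^TX_j)=O_P(1).$$
Projecting onto this single spline shows that $|P_{\{\beta\}}\boldsymbol\varepsilon|^2/N\to\infty$ in probability. Finally, comparison of the FPE values gives $|\tilde{\mathbf m}|^2\ge|P_{\{\beta\}}\boldsymbol\varepsilon|^2-O_P(N)$. ∎

**Remark 5.** If the directions are known, $F_\delta$ may be replaced in Proposition 1 by $\max_kh_{\beta_k}(\cdot,\delta)^p$. Lemma 1(ii) then takes the place of Lemma 3, and two moments suffice on every convex body.

With unknown directions, two moments suffice for a median-of-means tournament in the manner of Lugosi and Mendelson (2020). Take the net used for (4), with $L=K$, and let $g_0$ be a member uniformly within $\delta_n$ of $m_0$. Split the sample into $k\asymp n\delta_n^2$ blocks, with a large implied constant. Say that one member beats another if it has the smaller residual sum of squares on a majority of blocks.

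If $\|g-g_0\|$ exceeds a large multiple of $\delta_n$, a block mean of $(Y-g(X))^2-(Y-g_0(X))^2$ has expectation at least $\|g-g_0\|^2/2$ and variance at most $C\|g-g_0\|^2k/n$. By the inequalities of Chebyshev and Hoeffding, $g_0$ beats all such $g$ with probability tending to one. Choose the member that minimizes the largest $\|\cdot\|_n$-distance to a member it does not beat. One of this member and $g_0$ fails to beat the other, so by (4) they are within $C\delta_n$.

## 6. Proofs of Lemmas 2 and 4

**Proof of Lemma 2.** After a translation, $\rho\mathbb B\subset D\subset2\mathbb B$ for some $0<\rho\le1$. Let $s(y)$ be the distance from $y$ to the boundary of $D$. For each interior point $y$, let $E_y=-E_y$ be a convex set with $y+E_y\subset D$, and put $V(y)=\operatorname{vol}E_y$. These sets will be chosen below. We first show that, for every unit vector $\beta$,
$$\operatorname{vol}_{d-1}\{D\cap(y+\beta^\perp)\}\ge cV(y)/s(y).\tag{9}$$

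If $s(y)\ge\rho/4$, the section contains a ball of radius $\rho/4$, and (9) is immediate. Otherwise, let $e$ be the outer unit normal of a supporting hyperplane at a boundary point nearest to $y$. Then $|e^Tv|\le s(y)$ on $E_y$, and $e^Ty\ge3\rho/4$. Choose the sign in $z=\pm\rho\beta/2-y$ so that $|\beta^Tz|\ge\rho/2$. We have $y+z\in D$ and $e^Tz\le-\rho/4$. Hence the chords of $E_y$ parallel to $z$ have length at most $Cs(y)$. The image of $E_y$ under the projection onto $\beta^\perp$ given by
$$v\mapsto v+t(v)z,\qquad t(v)=-\beta^Tv/\beta^Tz,$$
therefore has $(d-1)$-volume at least $cV(y)/s(y)$.

By symmetry, the points with $t(v)\ge0$ account for at least half of this volume. For those points $t(v)\le4/\rho$, so convexity gives $y+\{v+t(v)z\}/(1+4/\rho)\in D$. This proves (9).

Given $x\in D$, put $y=(1-h/4)x$. Then $|x-y|\le h/2$ and $s(y)\ge\rho h/4$. The part of $D$ in the slab defining $\mu_\beta(x,h)$ contains the cone with base $D\cap(y+\beta^\perp)$ and apex $y+\rho h\beta/4$. By (9), $\mu_\beta(x,h)\ge chV(y)/s(y)$. Consequently,
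$$\operatorname{vol}\Omega(h,\lambda)\le C\operatorname{vol}\{y:\ s(y)\ge\rho h/4,\ V(y)\le C\lambda s(y)\}.\tag{10}$$

Suppose first that $D$ is a polytope, and triangulate it. Let $y$ be interior to a simplex with barycentric coordinates $b_0,\dots,b_d$; the remaining points form a null set. Take
$$E_y=\{v:|b_j(y+v)-b_j(y)|\le b_j(y)\text{ for all }j\}.$$
If $b_0(y)$ is the largest coordinate, $E_y$ contains every $v$ with $|b_j(y+v)-b_j(y)|\le b_j(y)/d$ for $j\ge1$. Thus $V(y)\ge c\prod_jb_j(y)$, and $\int_DV^{-\eta}<\infty$ for $0<\eta<1$. Markov's inequality and (10) give the bound for polytopes.

For general $D$ we use a self-concordant barrier. By Nesterov and Nemirovskii (1994, Chapter 2), there are a constant $\vartheta$ and a $C^3$ function $\Phi$ on the interior of $D$, with positive definite Hessian, such that:

- the ellipsoid $E_y=\{v:v^T\nabla^2\Phi(y)v<1\}$ satisfies $y+E_y\subset D$;
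- $\nabla\Phi(y)^T(x-y)\le\vartheta$ for all $x\in D$.

The second property gives $|\nabla\Phi(y)|\le\vartheta/s(y)$. The map $\nabla\Phi$ is injective, and its Jacobian is a constant multiple of $V^{-2}$. A change of variables therefore gives
$$\int_{\{s\ge t\}}V(y)^{-2}\,dy\le Ct^{-d}.$$
Also $\operatorname{vol}\{s<2t\}\le Ct$. It follows that
$$\operatorname{vol}\{t\le s<2t,\ V\le C\lambda s\}\le C\min\{t,\lambda^2t^{2-d}\}.$$
Sum this over $t=2^j\rho h/4\le1$, $j\ge0$. The second term alone gives $C\lambda^2h^{2-d}$ for $d\ge3$, and $C\lambda^2\log(2/h)$ for $d=2$. For $d\ge3$, splitting the sum at $t=\lambda^{2/(d-1)}$ gives $C\lambda^{2/(d-1)}$. Now apply (10). ∎

**Proof of Lemma 4.** Put $\tau=\Gamma/\log n$, $\xi_i'=\xi_i1\{|\xi_i|_T\le\tau\}$ and $\xi_i''=\xi_i-\xi_i'$. For large $n$,
$$\sum_iE|\xi_i''|_T\le\Gamma n^{-\eta}(\log n)^{s-1}\le\Gamma.$$
Hence $|\sum_iE\xi_i'|_T\le\Gamma$, and $U=|\sum_i(\xi_i'-E\xi_i')|_T$ satisfies $EU\le3\Gamma$.

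We use Talagrand's inequality for independent summands [Klein and Rio (2005)]. If the centered summands are bounded by $2\tau$, and their variances sum to at most $v$ at each index, then
$$P\big\{U>2EU+C(\sqrt{vx}+\tau x)\big\}\le e^{-x}.$$
With $v=\Gamma^2n^{-\eta}$ and $x=b\log n$, this gives $|\sum_i\xi_i'|_T\le C\Gamma$ outside an event of probability $n^{-b}$.

Fix an integer $J>b/\eta$. By independence, the probability that at least $J$ of the $\xi_i''$ are nonzero is at most
$$\Big\{\sum_iP(|\xi_i|_T>\tau)\Big\}^J\le\{n^{-\eta}(\log n)^s\}^J\le n^{-b}$$
for large $n$. Outside this event, $|\sum_i\xi_i''|_T\le J\max_i|\xi_i|_T$. Adding the two bounds completes the proof. ∎
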